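# A Two-Point Proof of the Sharp Rank Law for Maxout Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short elementary proof of the sharp rank-linear bound on the expected number of switches of a random Maxout unit along a rectifiable path. Linear growth was conjectured by Goujon, Etemadi, and Unser [7], and the sharp bound was derived in [12] from an area formula and a visibility inequality. We replace both by a union bound over $K$ events, where $K$ is the rank. The idea is to subtract a penalty from each candidate's score, chosen so that the bound on the chance of challenging the leader does not depend on who leads. The proof covers the full theorem, including weight-dependent density envelopes, arbitrary weight laws, and the optimal constants $K/\sqrt3$ and $2/\sqrt3$. Comparing two points at a time also gives short proofs of the heterogeneous bound and the exact Gaussian law of [12].

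## 1 Introduction

A Maxout unit of rank $K$ returns the largest of $K$ affine scores [6]. One measure of the complexity of a random piecewise-affine network is the number of times its affine piece changes along a curve [7, 8]. For a single Maxout unit, Goujon et al. [7] bounded the expectation of this number by a quantity quadratic in $K$ and conjectured linear growth.

The manuscript [12] proves the conjecture with the best constant. It first expresses the expected count as an integral over crossing times and heights. This uses the area formula for Lipschitz maps and requires excluding tangencies, infinite tie sets, and triple ties. It then bounds the integral by a layer-cake decomposition of the slopes, with two competing estimates at each level.

Our proof looks only at two input points and bounds the probability that they have different winners. If the winners differ, some candidate must be close to the leader. Once everything else is revealed, this confines that candidate's bias to a short interval, as in the isolation lemma [2, 10]. The difficulty is that the length of the interval depends on the leader's slope, whose law is distorted by the fact that it leads. A penalty on the scores cancels this dependence exactly. Summing the resulting inequality over a fine partition of the path proves the theorem.

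The upper bound is proved in Sections 3 and 4, and its sharpness in Section 5. Section 6 treats two companion theorems and is not needed for the main result. No result of [12] is used.

## 2 Setup and main results

This section fixes the model and states the results, all of which are due to [12]. The contribution of the present paper is their proofs.

Let $K\ge2$ and
$$M_K(x)=\max_{1\le i\le K}\,(W_i^\top x+\beta_i),\qquad x\in\mathbb R^d .$$
Except in Theorem 2.4, the candidates $(W_i,\beta_i)$ are iid copies of a pair $(W,\beta)$. Fix a deterministic rectifiable path $\gamma:[0,L]\to\mathbb R^d$, parameterized by arclength, with $0<L<\infty$. It is Lipschitz and has a unit tangent $u(s)=\dot\gamma(s)$ almost everywhere. It may cross or retrace itself. We write $a_+=\max\{a,0\}$.

**Definition 2.1 (Switches).** A parameter $s\in(0,L)$ is a *switch* if exactly two candidates attain the maximum at $\gamma(s)$, and the difference of their scores has one strict sign immediately before $s$ and the opposite strict sign immediately after. The number of switches is $\mathrm{kt}^\gamma_{M_K}\in\mathbb N_0\cup\{\infty\}$, and the *switch density* is $\lambda^\gamma_{M_K}=\mathrm{kt}^\gamma_{M_K}/L$.

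Assume that, for almost every weight $w$, the bias has a conditional density satisfying
$$g(\,\cdot\mid w)\le b_0(w),\qquad 0<\bar B:=\mathbb E\,b_0(W)<\infty, \tag{2.1}$$
where $b_0\ge0$ is measurable. Let $\widetilde W,\widetilde W'$ be independent with the tilted law defined by
$$\mathbb E\,[b_0(W)f(W)]=\bar B\,\mathbb E f(\widetilde W)\qquad\text{for all measurable } f\ge0. \tag{2.2}$$

**Theorem 2.2 (Sharp weighted iid bound; [12, Theorem 2.3]).** *Under (2.1), the following holds in $[0,\infty]$:*
$$\mathbb E\,\mathrm{kt}^\gamma_{M_K}\le\frac{K\bar B}{2}\int_0^L\mathbb E\,\bigl|u(s)^\top(\widetilde W-\widetilde W')\bigr|\,ds. \tag{2.3}$$
*When $\widetilde W$ has a finite covariance matrix $\widetilde\Sigma$,*
$$\mathbb E\,\mathrm{kt}^\gamma_{M_K}\le\frac{K\bar B}{\sqrt3}\int_0^L\sqrt{u(s)^\top\widetilde\Sigma\,u(s)}\,ds. \tag{2.4}$$
*When $b_0\equiv B$ and $W$ has a finite covariance matrix $\Sigma$,*
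$$\mathbb E\,\lambda^\gamma_{M_K}\le\frac{KB}{\sqrt3}\sqrt{\lambda_{\max}(\Sigma)}. \tag{2.5}$$

In the model of Goujon et al., this settles the conjecture with optimal constants.

**Corollary 2.3 (Linear rank law and sharp constants; [12, Corollary 2.5]).** *Let $W$ have iid coordinates with a density and finite variance $\sigma_w^2$. Let $\beta$ be independent of $W$, with a density of essential supremum $B<\infty$. Then*
$$\mathbb E\,\lambda^\gamma_{M_K}\le\frac K{\sqrt3}B\sigma_w\le\frac2{\sqrt3}(K-1)B\sigma_w. \tag{2.6}$$
*For every $K\ge2$ and $d\ge1$, the supremum of $\mathbb E\lambda^\gamma_{M_K}/(B\sigma_w)$ over these laws and all paths equals $K/\sqrt3$, and straight segments suffice. Consequently $2/\sqrt3$ is the least constant in front of $(K-1)B\sigma_w$ that works for all ranks.*

The first companion result drops identical distribution. The second evaluates the expected count for Gaussian parameters.

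**Theorem 2.4 (Heterogeneous bound; [12, Theorem 2.6]).** *Let the candidates be independent, with $\mathbb E\|W_i\|<\infty$, and let $\beta_i$ have a conditional density given $W_i$ bounded by $B_i<\infty$. Then*
$$\mathbb E\,\mathrm{kt}^\gamma_{M_K}\le\int_0^L\nu(u(s))\,ds,\qquad \nu(v):=\inf_{c\in\mathbb R}\sum_{i=1}^KB_i\,\mathbb E|v^\top W_i-c|.$$

**Theorem 2.5 (Gaussian law; [12, Theorem 2.8]).** *Let $(W,\beta)$ be Gaussian with any mean and covariance $\Omega\succeq0$. Suppose that $q(s)=\Omega^{1/2}(\gamma(s),1)$ never vanishes on $[0,L]$, and put $\psi=q/\|q\|_2$. Then*
$$\mathbb E\,\mathrm{kt}^\gamma_{M_K}=c_K\operatorname{Len}(\psi),\qquad c_K:=\frac{1}{\sqrt\pi}\,\mathbb E\max_{i\le K}G_i,$$
*where the $G_i$ are iid standard normals and length is counted with multiplicity.*

## 3 Sharp two-point inequality

This section contains the main idea. For $x,y\in\mathbb R^d$, let $C(x,y)$ be the event that some candidate attains the maximum at $x$ and a different candidate attains it at $y$. Ties are allowed.

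**Lemma 3.1 (Two-point inequality).** *Under (2.1), for all $x,y\in\mathbb R^d$,*
$$\mathbb P\,[C(x,y)]\le\frac{K\bar B}2\,\mathbb E\,\bigl|(y-x)^\top(\widetilde W-\widetilde W')\bigr|. \tag{3.1}$$

*Proof.* We penalize the scores and then take a union bound over the challengers of the penalized leader. Assume the right side of (3.1) is finite, and put
$$Y_i=W_i^\top x+\beta_i,\qquad A_i=W_i^\top(y-x),\qquad \widetilde A=\widetilde W^\top(y-x).$$
Candidate $i$ has score $Y_i$ at $x$ and $Y_i+A_i$ at $y$.

Define the penalty $h(a)=\mathbb E(\widetilde A-a)_+$. By symmetry, $m:=\mathbb Eh(\widetilde A)$ is half the expectation on the right of (3.1), so $h$ is finite somewhere. Since $h(a')\le h(a)+(a-a')_+$, it is finite everywhere, and
$$D(a,a'):=(a-a')_++h(a)-h(a')\ge0 .$$
The reason for this choice of $h$ is the cancellation
$$\mathbb E\,D(\widetilde A,a')=h(a')+m-h(a')=m\qquad\text{for every }a'\in\mathbb R. \tag{3.2}$$

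Put $Z_i=Y_i-h(A_i)$. Let $J$ maximize $Z_k$ over all $k$, and let $J_i$ maximize it over $k\ne i$, taking the smallest index in a tie. Then $J_i=J$ whenever $i\ne J$.

On $C(x,y)$, some $i\ne J$ attains the maximum at $x$ or at $y$. In either case $Y_J-Y_i\le(A_i-A_J)_+$, which is the same as $Z_J-Z_i\le D(A_i,A_J)$. Therefore
$$C(x,y)\subseteq\bigcup_{i=1}^KE_i,\qquad E_i:=\bigl\{0\le Z_{J_i}-Z_i\le D(A_i,A_{J_i})\bigr\}. \tag{3.3}$$

Condition on $W_i$ and on all candidates other than $i$. This fixes $A_i$, $A_{J_i}$, $Z_{J_i}$, and $Z_i-\beta_i$, so $E_i$ confines $\beta_i$ to an interval of length $D(A_i,A_{J_i})$. By (2.1),
$$\mathbb P[E_i]\le\mathbb E\bigl[b_0(W_i)\,D(A_i,A_{J_i})\bigr]=\bar Bm .$$
The equality follows from (2.2) and (3.2), because $A_{J_i}$ is independent of $W_i$. Summing over $i$ gives (3.1). $\square$

## 4 Bounds along rectifiable paths

We now sum the two-point inequality along the path. For $n\ge1$, put $t_k=kL/n$ and let
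$$N_n=\#\bigl\{1\le k\le n:\ C(\gamma(t_{k-1}),\gamma(t_k))\text{ occurs}\bigr\}.$$

**Lemma 4.1 (Fine partitions detect switches).** *For every realization, $\mathrm{kt}^\gamma_{M_K}\le\liminf_nN_n$. Hence, by Fatou's lemma,*
$$\mathbb E\,\mathrm{kt}^\gamma_{M_K}\le\liminf_n\mathbb EN_n .$$

*Proof.* By continuity, a switch $s$ has a neighborhood in which one candidate is maximal up to and including $s$, and another is maximal from $s$ onward. Any cell $[t_{k-1},t_k]$ that contains $s$ and lies in this neighborhood is counted by $N_n$. Given $r$ distinct switches, choose disjoint such neighborhoods. For all large $n$, each contains such a cell, so $N_n\ge r$. $\square$

*Proof of Theorem 2.2.* Since $\gamma(t_k)-\gamma(t_{k-1})=\int_{t_{k-1}}^{t_k}u(s)\,ds$, Lemma 3.1, the triangle inequality, and Tonelli's theorem give
$$\mathbb EN_n\le\frac{K\bar B}2\int_0^L\mathbb E\,\bigl|u(s)^\top(\widetilde W-\widetilde W')\bigr|\,ds$$
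for every $n$. Lemma 4.1 yields (2.3).

The passage to variances is classical [5] and is the same as in [12]. Represent two iid square-integrable variables as $X=Q(U)$ and $X'=Q(U')$, where $Q$ is nondecreasing and $U,U'$ are independent and uniform on $(0,1)$. Then $|X-X'|=(X-X')\operatorname{sgn}(U-U')$, so by Cauchy–Schwarz
$$\mathbb E|X-X'|=2\,\mathbb E[X(2U-1)]=4\operatorname{Cov}(X,U)\le\frac2{\sqrt3}\sqrt{\operatorname{Var}X}.$$
Applying this to the law of $u(s)^\top\widetilde W$ gives (2.4). If $b_0\equiv B$, then $\widetilde W$ has the law of $W$, and $u^\top\Sigma u\le\lambda_{\max}(\Sigma)$ gives (2.5). $\square$

## 5 Sharpness of the constants

We use the uniform laws proposed in [12]. For a lower bound, it is enough to watch the runner-up overtake the leader.

*Proof of Corollary 2.3.* Inequality (2.6) follows from (2.5) with $\Sigma=\sigma_w^2I_d$, together with $K\le2(K-1)$.

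For sharpness, let $\beta$ be uniform on $[0,1/B]$ and let the weight coordinates be uniform on $[-\sqrt3\sigma_w,\sqrt3\sigma_w]$. Take $\gamma(s)=se_1$ for $0\le s\le\varepsilon$. The scores are lines in $s$. Almost surely their slopes are distinct, their intercepts are distinct, and no three are concurrent, since a concurrence imposes a nontrivial linear equation on the biases given the slopes. Thus a switch occurs whenever the initial leader is overtaken.

Let $\Delta$ be the gap between the two largest biases. It is a spacing of $K$ uniform points, so
$$\mathbb P[\Delta<r]=1-(1-Br)^K,\qquad 0\le r\le1/B.$$
Let $A$ and $A'$ be the slopes of the initial leader and runner-up. These candidates are selected by their biases alone. Hence $A,A'$ are iid uniform and independent of $\Delta$, and $\mathbb E(A'-A)_+=\sigma_w/\sqrt3$. The leader is overtaken if $\Delta<\varepsilon(A'-A)_+$. As $\varepsilon\downarrow0$,
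$$\mathbb E\,\mathrm{kt}^\gamma_{M_K}\ge\mathbb E\Bigl[1-\bigl(1-B\varepsilon(A'-A)_+\bigr)^K\Bigr]=\frac{K}{\sqrt3}B\sigma_w\,\varepsilon+O(\varepsilon^2).$$
Dividing by $\varepsilon$ shows that the supremum is $K/\sqrt3$. The case $K=2$ shows that $2/\sqrt3$ cannot be lowered. $\square$

## 6 Heterogeneous and Gaussian candidates

The main theorem and its sharpness are now proved. This section derives the companion results, the first by changing the penalty and the second by computing the two-point probability to first order.

*Proof of Theorem 2.4.* The inclusion (3.3) is deterministic and holds for any penalty $h$. Take $h(a)=(c-a)_+$. Since $(a-a')_+\le(a-c)_++(c-a')_+$, we have $D(a,a')\le|a-c|$. Conditioning as in Lemma 3.1 gives $\mathbb P[E_i]\le B_i\,\mathbb E|A_i-c|$, and therefore $\mathbb P[C(x,y)]\le\nu(y-x)$.

Scaling and adding the constants $c$ shows that $\nu$ is a seminorm. Jensen's inequality on each cell gives $\mathbb EN_n\le\int_0^L\nu(u(s))\,ds$, and Lemma 4.1 applies. $\square$

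*Proof of Theorem 2.5.* We show that $\mathbb EN_n\to c_K\operatorname{Len}(\psi)$ and that $N_n\le\mathrm{kt}^\gamma_{M_K}$ almost surely. Together with Lemma 4.1, these two facts prove the theorem.

Subtracting a common function from the scores, or dividing them by a common positive function, preserves their order. We may therefore take the scores to be $\xi_i^\top\psi(s)$, with $\xi_i$ iid standard Gaussian vectors. The curve $\psi$ is Lipschitz because $\|q\|_2$ is bounded away from zero.

*The limit of $\mathbb EN_n$.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function. At two unit vectors making an angle $\theta<\pi/2$, the scores have the joint law of $G_i$ and $(G_i+tH_i)\cos\theta$, where $t=\tan\theta$ and all $G_i,H_i$ are independent standard normals. Candidate 1 strictly beats candidate $j$ at both points exactly when $G_j<G_1-t(H_j-H_1)_+$. So the event $C$ for these two points has probability
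$$p(t)=1-K\,\mathbb E\bigl[r_t(G_1,H_1)^{K-1}\bigr],\qquad r_t(z,a):=\mathbb E\,\Phi\bigl(z-t(H_2-a)_+\bigr).$$
We have $p(0)=0$. The bound $|\partial_tr_t(z,a)|\le\mathbb E(H_2-a)_+$ permits differentiation under the expectation, and
$$p'(0+)=K(K-1)\,\mathbb E\bigl[\Phi(G_1)^{K-2}\phi(G_1)\bigr]\,\mathbb E(H_2-H_1)_+=\frac{K\,\mathbb E[G_1\Phi(G_1)^{K-1}]}{\sqrt\pi}=c_K .$$
The middle equality uses Gaussian integration by parts and $\mathbb E(H_2-H_1)_+=1/\sqrt\pi$. As $\theta\to0$, the ratio of $\tan\theta$ to the chord length tends to one. Hence
$$\mathbb EN_n=(c_K+o(1))\sum_{k=1}^n\|\psi(t_k)-\psi(t_{k-1})\|_2\longrightarrow c_K\operatorname{Len}(\psi).$$

*The inequality $N_n\le\mathrm{kt}^\gamma_{M_K}$.* We use Banach's theorem [1] that a real Lipschitz function on a compact interval takes almost every value only finitely often. Cover $[0,L]$ by finitely many compact intervals, on each of which $e^\top\psi>0$ for some unit vector $e$. On such an interval, division by $e^\top\psi(s)$ turns the scores into
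$$\eta_i+f_i(s),\qquad \eta_i=\xi_i^\top e,\qquad f_i(s)=\frac{(\xi_i-\eta_ie)^\top\psi(s)}{e^\top\psi(s)} .$$
The $\eta_i$ are iid standard normals, independent of the Lipschitz functions $f_i$.

Condition on these functions. Banach's theorem, applied to $f_i-f_j$, shows that each pair ties only finitely often, almost surely. Given $\eta_i$ and $\eta_j$, a third variable $\eta_k$ almost surely avoids the finitely many values that would create a triple tie. Almost surely there is also no tie at any grid point.

The leader is constant between consecutive tie times. So if the leaders at the ends of a cell differ, the leader changes across some tie time inside the cell. Exactly two candidates are maximal at that time, so it is a switch. Thus $N_n\le\mathrm{kt}^\gamma_{M_K}$. $\square$

**Remark 6.1 (Measurability).** The last argument also applies in the other models, with $\eta_i=\beta_i$ and $f_i=W_i^\top\gamma$, after conditioning on the weights. Thus $\mathrm{kt}^\gamma_{M_K}=\lim_nN_n$ almost surely, and the count is a random variable on the completed probability space. Sections 4 and 5 do not rely on this, since they estimate a measurable majorant and a measurable minorant.

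## 7 Prior work, limitations, and outlook

This section separates the borrowed ingredients from the new one and records what the argument leaves out.

The statements in Section 2, the tilted law (2.2), and the extremal uniform example come from [12], which contains the only earlier proof of Theorem 2.2 that we know. Our Lemmas 3.1 and 4.1 replace its crossing identity, its analysis of degenerate ties, and its visibility inequality. The spacing calculation in Section 5 replaces its limit of local intensities, and Section 6 avoids its use of the spherical Crofton formula. Kac–Rice and area formulas are also the tools of recent work on ReLU switches [11] and root anti-concentration [13]. The latter obtains lower bounds from disagreement at the ends of a short interval, much as we do in Section 5.

Revealing all but one variable and confining the last to a small set is the method of the isolation lemma of Mulmuley, Vazirani, and Vazirani [10]. Beier and Vöcking [2] developed it for winner gaps under bounded densities. Counting leader changes one step at a time is standard in online learning; see Kalai and Vempala [9] and the "lead pack" of Devroye, Lugosi, and Neu [3]. Adding a potential difference $h(a)-h(a')$ to a cost is familiar from network optimization [4]. Counting crossings through fine partitions goes back to Banach [1], and was used for Gaussian processes by Ylvisaker [14]. To our knowledge, the new step is to choose the leader after applying the penalty $h(a)=\mathbb E(\widetilde A-a)_+$, so that (3.2) makes the union bound sharp.

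We do not recover the exact crossing integral of [12] for general laws, which the theorem does not require. Nor do we revisit its heterogeneous sharpness example, its asymptotics for $c_K$, or its applications to deep networks. Lemma 3.1 uses independence only to ensure that, given the others, each candidate retains its weight law and its bias envelope. It would be interesting to find penalties that give sharp constants when these conditional laws vary.
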